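\documentclass[prl,notitlepage,twocolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Memory of the Firing Rate in a Driven Neuron Model:\\
A Sharp Threshold at Weak Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A slowly driven leaky integrate-and-fire neuron is well described by a rate that depends only on the instantaneous barrier. We determine how far such a description can be extended to fast driving, for weak white noise of strength $D$. We take the worst case over all subthreshold stimuli whose barrier stays between $U_->0$ and $U_+$. If $U_+<4U_-$, one memory variable gives the firing rate after a transient within a bounded factor, however fast the stimulus varies. If $U_+>4U_-$, the number of continuous variables that must be retained about the past to predict the rate within a fixed factor is exactly of order $D^{-1/3}$. Every model with a fixed number of such variables then errs by an exponentially large factor on some stimulus. For stimuli of bounded slope, the border between the two regimes is found in closed form.
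\end{abstract}
\maketitle

Reduced neuron models replace the noisy membrane potential by a firing rate computed from a few deterministic variables. They yield explicit interval distributions and spike likelihoods. For the leaky integrate-and-fire (LIF) neuron, Schindler, Talkner and H\"anggi showed that a rate with no memory at all agrees closely with numerics when the driving is slow~\cite{STH,STH2}. They assessed its validity through the driving frequency and the largest and smallest barrier heights, $U_+$ and $U_-$. We ask how much memory must be added to remove the restriction to slow driving. The answer changes abruptly at $U_+=4U_-$.

In the dimensionless units of Ref.~\cite{STH} the membrane potential obeys
\begin{equation}\label{eq:lif}
\dot x(t)=-x(t)+f(t)+\sqrt{2D}\,\xi(t),
\end{equation}
with white Gaussian noise $\xi$ and threshold $x=1$. The last spike occurred at time $0$ and reset the neuron to the instantaneous potential minimum, $x(0)=f(0)$. Let $g(t)$ be the first-passage time density and $S(t)$ the survival probability. The exact firing rate is $k(t)=g(t)/S(t)$.

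We describe the stimulus by the distance $y=1-f$ of the minimum from the threshold, so that the barrier is $y^2/2$. A stimulus is \emph{admissible} if it is locally Lipschitz and
\begin{equation}\label{eq:class}
y_-\le y(t)\le y_+,\qquad |\dot y(t)|\le L .
\end{equation}
Here $y_\pm=\sqrt{2U_\pm}$, $0<U_-<U_+$, and $0<L\le\infty$. The distance $b$ of the noise-free trajectory from the threshold satisfies
\begin{equation}\label{eq:b}
\dot b=y-b,\qquad b(0)=y(0),
\end{equation}
and also lies in $[y_-,y_+]$. For $t<0$ we set $y=b=y(0)$.

Earlier treatments of fast driving use rates that depend on $b$, $\dot b$ and a few auxiliary variables~\cite{escape,Schwalger}, truncated eigenfunction expansions~\cite{SOA}, or finite Markov chains~\cite{WTX}. Schwalger asks explicitly, for colored noise, for a rate of the first kind that works for arbitrary stimuli~\cite{Schwalger}. The closest rigorous results concern the tangent approximation for Brownian boundary crossing~\cite{tangent}, which gives the weak noise limit when the most likely path reaches the threshold unobstructed. Most likely paths of the LIF neuron were studied by Paninski~\cite{Paninski}. Smith and Meerson described obstructed Brownian paths in terms of space-time shadows~\cite{SM}, and the cube-root scales near a curved wall are due to Groeneboom and to Ferrari and Spohn~\cite{FS}. We know of no earlier lower bound on the memory that a rate model needs at weak noise.

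Put $T=2\ln(1/D)$ and fix a time $s\ge T$. A \emph{rate model with $n$ memory variables} consists of two maps. The first assigns to the stimulus on $[0,s]$ a state $z\in\mathbb R^n$, continuously in the supremum norm. The second is arbitrary, and computes a rate $\kappa(t)$ for each $t>s$ from $z$ and the stimulus on $[s,t]$. Both may depend on $D$, $s$, $U_\pm$ and $L$. This covers any $n$ differential equations driven by the stimulus and any master equation with $n$ states, provided their solutions depend continuously on the stimulus. Let $n(\Delta)$ be the least $n$ for which some model achieves
\begin{equation}\label{eq:acc}
\bigl|\ln[\kappa(t)/k(t)]\bigr|\le\Delta
\end{equation}
for all admissible stimuli and all $t>s$.

The deciding parameter is
\begin{equation}\label{eq:theta}
\theta=\min_{0\le r\le (y_+-y_-)/L}\bigl[y_-+Lr-2L(1-e^{-r})\bigr],
\end{equation}
with $\theta=2y_--y_+$ for $L=\infty$. In the latter case $\theta$ has the sign of $4U_--U_+$. Fix any $\Delta_0>0$. Throughout, $D$ is sufficiently small. The bound on $D$, the positive constants $c$ and $C$, which may change from line to line, and all $O$-terms depend only on $U_\pm$, $L$ and $\Delta_0$. We prove two statements.

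(i) \emph{If $\theta>0$, the one-variable rate}
\begin{equation}\label{eq:k1}
\kappa_1(t)=\frac{2b(t)-y(t)}{\sqrt{2\pi D}}\,e^{-b(t)^2/2D}
\end{equation}
\emph{satisfies, for all admissible stimuli and all $t\ge T$,}
\begin{equation}\label{eq:res1}
\Bigl|\ln\frac{\kappa_1(t)}{k(t)}\Bigr|\le
\begin{cases}CD\ln(1/D),&L<\infty,\\ C,&L=\infty.\end{cases}
\end{equation}

(ii) \emph{If $\theta<0$, then for all $s\ge T$ and $\Delta_0\le\Delta\le c/D$,}
\begin{equation}\label{eq:res2}
c\,(D\Delta)^{-1/3}\le n(\Delta)\le C\,(D\Delta)^{-1/3}.
\end{equation}

Formula~(\ref{eq:k1}) is the tangent approximation~\cite{tangent} written for the LIF model, and is not itself new. Our main result is~(\ref{eq:res2}). It shows that for $\theta<0$ no fixed number of additional variables can repair the formula.

\textit{Brownian representation}.---The parameter $\theta$ is the infimum of $2b-y$ over admissible stimuli. Indeed, if $L<\infty$ and $y(t)=y_-+Lr$, then $y(t-r')\ge y(t)-L\min(r,r')$. Integration against $e^{-r'}dr'$ gives $b(t)\ge y(t)-L(1-e^{-r})$, with equality for a linear ramp that starts from $y_-$. For $L=\infty$ the bound $2b-y\ge2y_--y_+$ is approached by steep ramps.

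Let $X=x-(1-b)$ be the deviation from the noise-free trajectory. Fix an observation time $t\ge T$, and replace the running time $t'$ by $v=e^{2(t'-t)}$. Then $W(v)=\sqrt v\,X(t')$ is a Brownian motion of variance $D$ per unit $v$, started from $0$ at $v=e^{-2t}$. The neuron fires when $W$ meets the increasing boundary
\begin{equation}\label{eq:a}
a(v)=\sqrt v\,b(t'),\qquad a'(v)=\frac{y(t')}{2\sqrt v}.
\end{equation}
We have $a(0)=0$, and we abbreviate $b=b(t)=a(1)$. Let $\rho(w)$ be the density of surviving neurons at distance $w=b-W(1)$ from the threshold. It is continuously differentiable up to $w=0$~\cite{Friedman}, and $g(t)=D\rho'(0)$.

More generally, start $W$ from $\eta<a(v_0)$ at some $v_0>0$, and write $g_\eta(t)$ for the resulting first-passage density. Define
\begin{equation}\label{eq:Z}
\tau=\frac1{1-v},\quad Z=\frac{b-W(v)}{1-v},\quad
\sigma=\frac{b-a(v)}{1-v}.
\end{equation}
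Conditioned on $W(1)=b$, the process $Z$ is a Brownian motion of variance $D$ per unit $\tau$, started from $(b-\eta)\tau_0$ at $\tau_0=\tau(v_0)$. Survival means $Z>\sigma$. Since $\sigma(v)$ is the mean of $a'$ over $[v,1]$, it is positive and continuous on $[0,1]$, with $\sigma(0)=b$ and $\sigma(1)=y(t)/2$.

Choose $v_1\in(v_0,1)$ and put $\tau_1=\tau(v_1)$ and $Z_1=Z(\tau_1)$. Let $\Omega$ be the event that $Z>\sigma$ on $[\tau_0,\tau_1]$, and let $\sigma_+$ and $\sigma_-$ be the maximum and minimum of $\sigma$ on $[v_1,1]$. With $\phi_V$ the centered Gaussian density of variance $V$,
\begin{equation}\label{eq:sand}
\bigl\langle(Z_1-\sigma_+)1_\Omega\bigr\rangle\le
\frac{g_\eta(t)}{2\phi_{D(1-v_0)}(b-\eta)}\le
\bigl\langle(Z_1-\sigma_-)1_\Omega\bigr\rangle .
\end{equation}
This is a variant of Durbin's formula~\cite{Durbin}. To prove it, note that on $[v_1,1]$ the boundary lies between the lines through $(1,b)$ with slopes $\sigma_\pm$. A Brownian bridge from $(v_1,W(v_1))$ to $(1,b-w)$ stays below the line of slope $p$ with probability $1-\exp[-2(Z_1-p)_+w/D]$. Multiplying by $D/w$, letting $w\to0$, and integrating over the surviving positions $W(v_1)$ gives~(\ref{eq:sand}).

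We need three elementary estimates. Let $M$ be the mean of $X^2$ times the indicator of survival. It\^o's formula gives
\[
\frac{d}{dt}(M-DS)=-2(M-DS)-(b^2-D)\,g .
\]
Since $M-DS$ starts out negative and $b^2\ge D$, at all times
\begin{equation}\label{eq:mom}
\langle X^2\,|\,\text{survival}\rangle\le D .
\end{equation}
Next, let $B$ be a Brownian motion of variance $D$ per unit time, started from $0$. For $\ell,\delta>0$,
\begin{multline}\label{eq:dyad}
\Pr\Bigl\{\max_{r\le v/\delta}B(r)\ge\ell\sqrt v
\text{ for some }v\in[D^4,1]\Bigr\}\\
\le4T\,e^{-\ell^2\delta/4D}.
\end{multline}
This follows by applying the reflection principle on each of at most $4T$ intervals $[2^{-i-1},2^{-i}]$. Finally, the time $t-T$ corresponds to $v=D^4$. By~(\ref{eq:mom}), a fraction $1-O(D)$ of the survivors at that time have $X\le y_-/2$. To fire before $t$, their $W$ must rise by $y_-\sqrt v/2$. Hence~(\ref{eq:dyad}) with $\delta=1$ gives
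\begin{equation}\label{eq:S}
S(t)=S(t-T)\,[1-O(D)] .
\end{equation}

\textit{Shape of the survivor density}.---Consider Brownian motion started at a point and killed at an upper boundary, which is Lipschitz or absent. Its density $\varrho(u)$ at a later time has two properties.

(a) \emph{If the starting point and the boundary are lowered or left unchanged, the new density divided by $\varrho$ is nonincreasing in the position $u$. In particular, the mean position of the survivors does not increase.}

(b) \emph{The second derivative of $-\ln\varrho$ is nondecreasing in $u$.}

It suffices to prove both when killing occurs only at finitely many times. As these times become dense the densities converge pointwise, because a bridge has probability zero of touching the boundary without crossing it. Both properties pass to the limit, (b) as the sign of third differences.

Property (a) holds after the first Gaussian step and is preserved by the truncations. It is preserved by Gaussian convolution because the Gaussian kernel is totally positive~\cite{Karlin}.

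Property (b) also holds after the first step and is preserved by truncation. After convolution with $\phi_V$, the third derivative of $-\ln\varrho$ at $u$ equals $-V^{-3}$ times the third central moment of the density $\pi(u')\propto\varrho(u')\phi_V(u-u')$. Let $m$ be the mean of $\pi$. By (b) for $\varrho$, the function $\ln\pi(m-r)-\ln\pi(m+r)$ is convex for $r\ge0$. It vanishes at $0$ and is eventually $+\infty$. Thus $\pi(m+r)-\pi(m-r)$ is nonnegative below some $r_0$ and nonpositive above it. Since the first central moment vanishes, the third equals
\[
\int_0^\infty r\,(r^2-r_0^2)\,[\pi(m+r)-\pi(m-r)]\,dr\le0 .
\]
This proves (b). Arguments of this kind are familiar from the theory of skewness and of the Griffiths--Hurst--Sherman inequality~\cite{skew}.

\textit{One memory variable}.---Let $\theta>0$. By~(\ref{eq:a}),
\[
(a/v)'=-\frac{2b(t')-y(t')}{2v^{3/2}}\le-\frac{\theta}{2v^{3/2}} .
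\]
Integration gives $a(v)-vb\ge\theta\sqrt v\,(1-\sqrt v)$, and so
\begin{equation}\label{eq:lit}
\sigma(v)\le b-\theta\sqrt v/2 .
\end{equation}
Condition on survival up to $t-T$. We apply~(\ref{eq:sand}) with $v_0=D^4$ and $\eta=D^2X(t-T)<y_+D^2$. We take $v_1=1-\delta$, where $\delta=KD\ln(1/D)$ and $K$ is a large constant.

The Gaussian variable $Z_1$ has variance at most $D/\delta$, and its mean $(b-\eta)\tau_0$ exceeds $\sigma_-$ by at least $\theta/4$. For large $K$ it follows that
\[
\langle(Z_1-\sigma_-)_+\rangle\le b-\sigma_-+2|\eta|+O(D).
\]
Also $\phi_{D(1-v_0)}(b-\eta)\le\phi_D(b)\,e^{b\eta/D}[1+O(D)]$. For every possible $\eta$ we have $e^{b\eta/D}\le1+O(D)$ and $|\eta|e^{b\eta/D}=O(D)$. Therefore
\[
g_\eta(t)\le\phi_D(b)\,[2(b-\sigma_-)+O(D)] .
\]

For the opposite inequality suppose that $|X(t-T)|\le\theta/8$, which has conditional probability $1-O(D)$ by~(\ref{eq:mom}). Then~(\ref{eq:lit}) gives $Z(\tau_0)-\sigma(v)\ge\theta\sqrt v/4$ on $[v_0,v_1]$. On that interval $\tau-\tau_0\le v/\delta$. By~(\ref{eq:dyad}), $\Omega$ fails with probability at most $D^2$ if $K$ is large. The Cauchy--Schwarz inequality and~(\ref{eq:sand}) now give
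\[
g_\eta(t)\ge\phi_D(b)\,[2(b-\sigma_+)-O(D)] .
\]
Averaging over $\eta$ and using~(\ref{eq:S}), we obtain
\begin{equation}\label{eq:two}
2(b-\sigma_+)-O(D)\le\frac{k(t)}{\phi_D(b)}\le2(b-\sigma_-)+O(D).
\end{equation}
Both $b-\sigma_\pm$ lie in $[\theta/4,y_+]$, and $2b-y$ lies in $[\theta,2y_+]$. This proves~(\ref{eq:res1}) for $L=\infty$. For finite $L$ we also have $\sigma_\pm=y(t)/2+O(\delta)$, which completes the proof of~(i).

\textit{Lower bound on the memory}.---Let $\theta<0$. We construct stimuli for which a path that fires at time $t$ must first graze the threshold at an earlier time. Small ripples in the stimulus before $s$ store information near the grazing point. The stimulus after $s$ moves the grazing point and so selects which ripple is read.

Since $\theta<0$, there is a stimulus that is constant, rises linearly with a slope $L_0<L$, and is constant again, with $2b-y<0$ at the end of the rise. We can take its values strictly between $y_-$ and $y_+$. Call its boundary $a_*$. Because
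\[
a_*''=(\dot y-y)/4v^{3/2},
\]
the boundary is first concave, then strictly convex on the part of the rise where $y<L_0$, and then concave again.

The intercept at $v=0$ of the tangent to $a_*$ is $a_*-va_*'=\sqrt v\,(2b-y)/2$. It starts from $0$, has derivative $-va_*''$, and takes a negative value. Hence the convex stretch has an interior point $v_*$ whose tangent has negative intercept. This tangent lies strictly below $a_*$ at $v=0$ and on the rest of the convex stretch. By concavity it also does so in between. On the last stretch $a_*$ is concave and grows like $\sqrt v$, so the tangent crosses it exactly once, and transversally.

We take this crossing as the observation time $t$, so that it lies at $v=1$. A change of $t$ only rescales the two axes. Then $\sigma$ has a unique maximum on $[0,1]$, at $v_*$. Fix a closed interval $I$ around $v_*$ in the interior of the convex stretch, and a point $v_1$ between $I$ and $1$. Shift the stimulus in time so that $v_1$ corresponds to $s$. For small $D$ the rise begins after $t-T$.

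Take a short interval $J$ centered at $v_*$ in the interior of $I$. Divide it into $n+1$ cells $J_j=[e_j,e_{j+1}]$ of length $h$. Fix a smooth function $\beta\ge0$, supported in $(0,1)$ and not identically zero. Fix also a smooth $\chi$ that vanishes on $[0,v_1]$ and has $\chi(1)=1$. Consider the boundaries
\begin{multline}\label{eq:fam}
a(v)=a_*(v)+\nu h^2\sum_{j=0}^{n}\alpha_j\,
\beta\Bigl(\frac{v-e_j}{h}\Bigr)\\
+[b-a_*(1)]\,\chi(v).
\end{multline}
Here $\max_j|\alpha_j|=1$. The end value $b$ ranges over $[b_0,b_{n+1}]$, where $b_j=a_*(e_j)+(1-e_j)a_*'(e_j)$. These numbers increase in steps of size $O(h)$, and $b-a_*(1)=O(|J|)$.

The stimulus $y=2\sqrt v\,a'$, its time derivative, the function $\sigma$, and $a''$ on $I$ all differ from their unperturbed values by $O(\nu+|J|)$, uniformly in $n$. We fix $\nu>0$ and $|J|$ small, independently of $n$ and $D$. All these stimuli, continued as constants after $t$, are then admissible.

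On $I$ we have
\[
\frac{d\sigma}{d\tau}=b-a-(1-v)a',\qquad
\frac{d^2\sigma}{d\tau^2}=-(1-v)^3a''\le-c .
\]
The ripples vanish near the ends of the cells. So, as $b$ runs through $[b_j,b_{j+1}]$, the critical point of $\sigma$ runs through $J_j$. Denote its $\tau$-coordinate by $\tau_p$, and let $p=p_\alpha(b)$ be the common value of $\sigma$ and $a'$ there. Outside $I$ the unperturbed $\sigma$ stays a fixed distance below its maximum. Hence there is $\gamma>0$, independent of $n$, $\alpha$, $b$ and $D$, such that
\begin{equation}\label{eq:hump}
\begin{aligned}
\sigma&\le p-\gamma(\tau-\tau_p)^2&&\text{on }[0,v_1],\\
\sigma&\le p-\gamma&&\text{on }[0,1]\setminus I .
\end{aligned}
\end{equation}

We now use the true initial condition, $v_0=e^{-2t}\le D^4$ and $\eta=0$. The central estimate is
\begin{equation}\label{eq:key}
p\le\langle Z_1\,|\,\Omega\rangle\le p+CD^{2/3}.
\end{equation}
For $Z$, property (a) says that raising the starting point or the barrier $\sigma$ cannot lower the mean of the survivors. On $\Omega$ we have $Z(\tau_p)>p$, and conditioning on later survival cannot lower the mean. This gives the first inequality.

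For the second, put $\mu=D^{1/3}$. By~(\ref{eq:hump}), on $[\tau_0,\tau_1]$ the barrier lies below the tent
\[
\tilde\sigma(\tau)=p+\mu^2/4\gamma-\mu|\tau-\tau_p| .
\]
The starting point $b\tau_0=\sigma(0)+O(D^4)$ is below $\tilde\sigma(\tau_0)$, again by~(\ref{eq:hump}). We may therefore replace $\sigma$ by $\tilde\sigma$, start at $\tilde\sigma(\tau_0)+\epsilon$, and let $\epsilon\to0$. The gap $Z-\tilde\sigma$ has drift $-\mu$ before $\tau_p$ and $+\mu$ afterwards. Among paths that survive to $\tau_1$, its value $G$ at $\tau_p$ has density proportional to
\[
G\,\exp\Bigl[-\frac{G^2}{2D(\tau_p-\tau_0)}-\frac{\mu G}{D}\Bigr]H(G),
\]
where $H$ is the probability of surviving the second leg. As a function of $G$ and of the duration $r$ of that leg, it solves $\partial_rH=\frac D2H''+\mu H'$. Since $\partial_rH\le0\le H'$, it is concave in $G$, and $H(0)=0$. Thus the density divided by $G^2e^{-\mu G/D}$ is nonincreasing, and $\langle G\rangle\le3D/\mu$.

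If the second leg were infinitely long, it would be hit with probability $e^{-2\mu G/D}$, after a conditional mean time $G/\mu$. A path that hits it after time $r$ has fallen by $G+\mu r$. By optional stopping, the mean rise of the survivors along the actual second leg is therefore at most
\[
\frac{2G\,e^{-2\mu G/D}}{1-e^{-2\mu G/D}}\le\frac D\mu .
\]
Altogether $\langle Z_1|\Omega\rangle\le p+\mu^2/4\gamma+4D/\mu$, which proves~(\ref{eq:key}).

To pass to the firing rate, let $\varrho$ be the density of the killed process $W$ at $v_1$. It does not depend on $b$. Set
\begin{align*}
F(b)&=\phi_{D(1-v_0)}(b)\Pr(\Omega)\\
&=\int\varrho(u)\,\phi_{D(1-v_1)}(b-u)\,du .
\end{align*}
Differentiation gives $-DF'/F=\langle Z_1|\Omega\rangle$. Equations~(\ref{eq:sand}), (\ref{eq:hump}) and~(\ref{eq:key}) give $2\gamma\le g(t)/F(b)\le C$. By~(\ref{eq:S}), $S(t)$ is the same for the whole family up to a factor $1+O(D)$. Write $k_{\alpha,b}$ for the exact rate at time $t$. Integrating~(\ref{eq:key}) over one cell, we find
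\begin{equation}\label{eq:read}
\ln\frac{k_{\alpha,b_j}}{k_{\alpha,b_{j+1}}}
=\frac1D\int_{b_j}^{b_{j+1}}\!p_\alpha(b)\,db+O(1+hD^{-1/3}).
\end{equation}
The substitution $b=a+(1-v)a'$ turns the integral into
\[
\int_{J_j}\!(1-v)a'a''\,dv
=\Bigl[\tfrac12(1-v)a'^2\Bigr]_{e_j}^{e_{j+1}}
+\tfrac12\int_{J_j}\!a'^2\,dv .
\]
The boundary term does not depend on $\alpha$. After an integration by parts, the values for $\alpha$ and $-\alpha$ differ by
\begin{equation}\label{eq:signal}
-2\nu h^2\alpha_j\int_{J_j}a_*''(v)\,
\beta\Bigl(\frac{v-e_j}{h}\Bigr)dv ,
\end{equation}
whose modulus is at least $c|\alpha_j|h^3$.

Now let a model with $n$ variables satisfy~(\ref{eq:acc}). We use the Borsuk--Ulam theorem, as in the theory of nonlinear widths~\cite{DHM}: a continuous map from the boundary of the cube $[-1,1]^{n+1}$ to $\mathbb R^n$ takes the same value at some pair $\pm\alpha$. Apply it to the state $z$ at time $s$. For every $b$, the two stimuli with parameters $\pm\alpha$ coincide after $s$. The model predicts the same rate for both, so $|\ln(k_{\alpha,b}/k_{-\alpha,b})|\le2\Delta$. Choosing $j$ with $|\alpha_j|=1$ in~(\ref{eq:read}) and~(\ref{eq:signal}) yields
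\[
c\,h^3/D\le4\Delta+C(1+hD^{-1/3}) .
\]
For $\Delta\ge\Delta_0$ this forces $h\le C(D\Delta)^{1/3}$. Since $n+1=|J|/h$, the lower bound in~(\ref{eq:res2}) follows once $D\Delta$ is below a suitable constant.

\textit{Matching upper bound}.---We compress the normalized density $\rho(w)$ of the survivors at time $s$. Take $s$ as the observation time and put $r=1-e^{-2s}\ge1/2$. Then
\begin{equation}\label{eq:score}
0\le(\ln\rho)'(w)-\frac1w+\frac{w}{Dr}\le\frac{2y_+}{D}.
\end{equation}
Both inequalities follow from (a). For the first, raise the boundary to the constant $b$. The density becomes proportional to $e^{-w^2/2Dr}\sinh(bw/Dr)$. For the second, lower the boundary to the line $b-2y_+(1-v)$. This line lies below $a$ by~(\ref{eq:a}), and it is nonpositive at the initial time. Starting just below it gives, in the limit, a density proportional to $w\exp(-w^2/2Dr+2y_+w/D)$.

Let $g(t|w)$ and $S(t|w)$ refer to a neuron at distance $w$ from the threshold at time $s$. They depend only on the stimulus on $[s,t]$, and
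\begin{equation}\label{eq:ratio}
k(t)=\frac{\int_0^\infty\rho(w)\,g(t|w)\,dw}
{\int_0^\infty\rho(w)\,S(t|w)\,dw}.
\end{equation}
Both $g(t|w)/w$ and $S(t|w)/w$ are nonincreasing in $w$. To see this, use the representation with observation time $t$, in which $s$ corresponds to $v_1=e^{2(s-t)}$. Run $W$ backwards from $(1,b-\epsilon)$. Lower the boundary to the constant $a(v_1)$ and the starting point to $a(v_1)-\epsilon$. Property (a) and the limit $\epsilon\to0$ show that
\[
g(t|w)\Big/\Bigl(w\,e^{-v_1w^2/2D(1-v_1)}\Bigr)
\]
is nonincreasing, and hence so is $g(t|w)/w$. The claim for $S(t|w)=\int_t^\infty g(t'|w)\,dt'$ follows, since firing is certain for a bounded stimulus.

Put $R=2y_+$. Cutting off either integral in~(\ref{eq:ratio}) at $R$ thus causes a relative error of at most
\[
\frac{\int_R^\infty w\rho\,dw}{\int_0^Rw\rho\,dw}=O(D).
\]
Here we used~(\ref{eq:mom}), $w=b-X$, and $w\le2X^2/y_+$ for $w>R$. It remains to encode $\psi=-\ln\rho$ on $(0,R]$ with error at most $\Delta/4$. Inserting the result in the truncated form of~(\ref{eq:ratio}) then gives a rate with logarithmic error at most $\Delta/2+O(D)\le\Delta$.

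Let $w_0=cD\Delta<R$, with $c$ small. By~(\ref{eq:score}), $\ln(\rho/w)$ varies by at most $\Delta/4$ on $(0,w_0]$, so the value $\psi(w_0)$ suffices there. On $[w_0/2,4R]$ the same equation gives $|\psi'|\le C/D$. By (b), $\psi''$ is nonincreasing in $w$. It therefore lies between its means over $[w/2,w]$ and $[w,2w]$, and
\[
|\psi''(w)|\le C/Dw\qquad\text{on }[w_0,2R].
\]

Cover $[w_0,R]$ by blocks $[w_i,2w_i]$ with $w_i=2^iw_0<R$. On each block the function $w/w_i-Dw_i\psi''(w)$ increases strictly, by at most $C$ in total. Place knots that divide this increase into $m_i=\lceil K2^{i/3}\rceil$ equal parts. Neighboring knots are at most $Cw_i/m_i$ apart, and $\psi''$ varies between them by at most $C/(Dw_im_i)$. Store each knot together with the values of $\psi$, $\psi'$ and $\psi''$ there. The quadratic Taylor polynomials have error at most
\[
\frac{Cw_i}{Dm_i^3}\le\frac{C\Delta}{K^3}\le\frac\Delta4
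\]
for a large constant $K$. The number of stored values is at most $C\sum_i2^{i/3}\le C(D\Delta)^{-1/3}$.

These values depend continuously on the stimulus. Uniform convergence of stimuli gives uniform convergence of the boundaries, and hence pointwise convergence of the killed densities. Interior regularity for the heat equation gives locally uniform convergence of their derivatives. The knots are level points of strictly increasing functions, so they converge as well. This completes the proof of~(ii).

\textit{Parameter regimes}.---Equation~(\ref{eq:theta}) implies $\theta\ge2y_--y_+$ and $\theta\ge y_--(1-\ln2)L$. One variable therefore suffices, in the sense of~(\ref{eq:res1}), if
\[
U_+<4U_-\qquad\text{or}\qquad L<\frac{\sqrt{2U_-}}{1-\ln2}.
\]
For stimuli with $|f|\le A$ the first condition reads $A<1/3$. If $U_+>4U_-$, then $\theta<0$ for $L=\infty$ and for every sufficiently large finite $L$. In that regime~(\ref{eq:res2}) shows that a model with a fixed number $n\ge1$ of variables errs, for small $D$ and some stimulus, by a factor of at least $\exp(c/n^3D)$. A master equation that is accurate within a factor of two needs at least $cD^{-1/3}$ states.

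The simulations of Ref.~\cite{STH} have $U_+/U_-=8/5$ and $8/3$, both below the threshold. Larger sinusoidal amplitudes would not reveal it either. For $f=A\cos\omega t$,
\[
2b-y=1-A\cos(\omega t-2\arctan\omega)+O(e^{-t}),
\]
which stays positive after a transient whenever $A<1$. The proof of~(i) uses the lower bound on $2b-y$ only on $[t-T,t]$. Hence, for every fixed $0<A<1$ and $\omega$, the rate~(\ref{eq:k1}) has relative error $O(D\ln(1/D))$ for $t\ge2T$, with a constant depending on $A$ and $\omega$.

\textit{Conclusions}.---At weak noise, the rate description of the driven LIF neuron extends to stimuli of any speed, within a bounded factor, at the cost of one linear filter when $U_+<4U_-$. When $U_+>4U_-$, a rapid withdrawal of excitation makes the later rate depend on the fine structure of the withdrawal. Of order $D^{-1/3}$ continuous variables are then necessary and sufficient to record it.

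The lower bound concerns the worst-case relative error, which is the error that enters the log-likelihood of a spike. It does not imply a large absolute error in an interval histogram. The upper bound compresses the past at a given instant, and does not provide closed differential equations for the stored variables. We have not treated the borderline case $\theta=0$.

\end{document}
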